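# Norm-Independent Algorithms in m-term Approximation by Tensor Product Wavelets: The Sharp Number of Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constants, how many terms of a tensor product wavelet expansion must be kept if one approximant of an individual function is to be near-best in a whole family of norms. Suppose that competing approximants may use all $N_J$ terms of level at most $J$, and at most $K_j$ terms of level $J+j$ or higher. Then $O(N_J+\|K\|_2)$ terms match all of them in every $L_q$, $1<q<\infty$. With $O(N_J+\|K\|_1)$ terms the same holds uniformly in all rearrangement invariant exact interpolation norms between two such spaces. For $K_1\le N_J$ the orders $\|K\|_2$ and $\|K\|_1$ are necessary.

We also construct one ordering of the terms for all Besov and Lizorkin–Triebel norms of mixed smoothness, with indices in $(1,\infty)$, in which the function has some smoothness to spare. It reaches accuracy $O(\varepsilon)$ with $O((\log\frac1\varepsilon)^{d/2}(\log\log\frac1\varepsilon)^{1/2})$ times the optimal number of terms. For $d\ge2$ this factor is sharp.

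## 1. Introduction

Wavelet compression replaces a function by a few terms of its expansion. Which terms are best depends on the norm that measures the error, and this norm is often unknown when the data are compressed.

Let $\Psi$ be a basis and let $\Sigma_m$ be the set of linear combinations of at most $m$ of its elements. The error of best $m$-term approximation in a normed space $X$ is
$$\sigma_m(f)_X:=\inf_{g\in\Sigma_m}\|f-g\|_X .$$

Much is known when $X$ is given. Temlyakov [12] proved that keeping the $m$ largest $L_q$-normalized Haar terms is near-best in $L_q[0,1]$, $1<q<\infty$. For tensor product bases this rule can lose a factor $(\log m)^{(d-1)|1/2-1/q|}$ [14]; see [5] for the Chebyshev greedy algorithm. For classes of mixed smoothness, see [7], [10], [13].

Birgé and Massart [2] introduced a rule that does not use $q$. It keeps all terms up to a level $J$ and a fixed quota of the largest terms on each higher level. Ye and He [15] adapted it to tensor product bases and Besov classes of mixed smoothness. In both papers the quotas are summable, and optimality refers to the worst function of a class.

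For individual functions, the closest result that we know is due to Guha and Harb [9]. For a signal of length $N$, they match the best $m$-term error in all $\ell_q$, $1\le q\le\infty$, within a factor $O(\log N)$. Their construction keeps $m\log^2N$ terms, and their introduction states $O(m\log N)$.

We ask how many terms are needed to match the best error of every function within a constant factor. We give matching upper and lower bounds for three families of norms. In terms of quotas, square summability is the exact condition for the spaces $L_q$, and summability is the exact condition for all the interpolation norms between them. For $N$ coefficients in a hyperbolic cross, the respective numbers of terms are of order $m\sqrt{\log(2N/m)}$ and $m\log(2N/m)$. For the norms of mixed smoothness an iterated logarithm appears. The endpoints $q=1,\infty$ are not treated.

## 2. Main Results

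Functions are real valued and $\log=\log_2$. We write $A\ll B$ if $A\le CB$, and $A\asymp B$ if also $B\ll A$. Cardinality is denoted by $\#$ and Lebesgue measure by $|\cdot|$. For $F\ge0$ put
$$F^*(x):=\inf\{\lambda\ge0:|\{F>\lambda\}|\le x\},\qquad F^{**}(x):=\frac1x\int_0^xF^* .$$

Let $D$ be the family of dyadic rectangles in $[0,1)^d$. A side of length one is listed twice, to make room for the constant function. If $I$ has sides $2^{-s_1},\dots,2^{-s_d}$, we write $s(I)=s$ and $I\in\rho(s)$, and we call $s_1+\dots+s_d$ the *level* of $I$. Each $\rho(s)$ consists of at most $2^d$ copies of a partition of the cube. The number of rectangles of level at most $n$ is
$$N_n\asymp2^n(n+1)^{d-1}.$$

We assume that $\Psi=\{\psi_I\}_{I\in D}$ is a basis of every $L_q$, $1<q<\infty$, and that for $f=\sum f_I\psi_I$,
$$\|f\|_q\asymp\|Sf\|_q,\qquad Sf:=\Big(\sum_I f_I^2\chi_I\Big)^{1/2},\tag{1}$$
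with constants depending on $q$. Tensor products of Haar or periodized Meyer wavelets, normalized in $L_\infty$, are examples. Every function considered belongs to some $L_q$ with $q>1$. Put
$$P_\Lambda f:=\sum_{I\in\Lambda}f_I\psi_I,\qquad [f]_t:=\|Sf\|_{1/t}\quad(0\le t\le1).$$
By Hölder's inequality, $\log[f]_t$ is convex and nonincreasing in $t$.

Let $1<q_0<q_1<\infty$. A *$(q_0,q_1)$-space* is a rearrangement invariant space $X$, with $L_{q_1}\subset X\subset L_{q_0}$, such that every linear contraction of both $L_{q_0}$ and $L_{q_1}$ is a contraction of $X$. Up to renorming, this class includes all reflexive Orlicz spaces and the Lorentz spaces $L_{q,\theta}$, $1<q<\infty$, $1\le\theta\le\infty$, for suitable $q_0,q_1$; see [1].

**Quotas.** Fix $J\ge0$ and integers $K_1\ge K_2\ge\dots\ge0$ that are eventually zero. The *depth* of $I$ is its level minus $J$. A set $\Gamma\subset D$ is *admissible* if, for each $j\ge1$, it has at most $K_j$ members of depth at least $j$. Define
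$$\sigma_{J,K}(f)_X:=\inf\{\|f-g\|_X:\ g\in\operatorname{span}\{\psi_I\}_{I\in\Gamma},\ \Gamma\text{ admissible}\}.$$
Here $\Gamma$ may depend on both $f$ and $X$. It has at most $N_J+K_1$ members.

Both algorithms below keep every rectangle of depth at most $0$. They then work on the finite sum $f^\circ$ of the terms of $f$ whose depth $j\ge1$ satisfies $K_j>0$. Write $R_\Gamma:=f^\circ-P_\Gamma f^\circ$. If $R_\Gamma=0$ for some admissible $\Gamma$, they keep $\Gamma$ and stop. All minima over $\Gamma$ are taken over admissible sets.

For a finite sum $g$ and an integer $b\ge1$, the *peak set* $\Pi_b(g)$ consists of all $I$ of depth at most $b$ such that
$$|I\cap\Omega|>|I|/2,\qquad\text{where }\ \Omega:=\{Sg>(Sg)^*(4^{-b})\}.$$

**Algorithm $\mathcal A_2(J,K)$.**

1. Put $e(t):=\min_\Gamma\log[R_\Gamma]_t$, and let $\Phi$ be the largest convex minorant of $\lceil e\rceil$ on $[0,1]$. Since $e$ is continuous and nonincreasing, $\Phi$ is a nonincreasing polygonal function with vertices on the graph of $\lceil e\rceil$.
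2. Let $t_0$ be the leftmost minimum point of $\Phi$. If $t_i>0$, let $t_{i+1}<t_i$ be the leftmost vertex for which the chord of $\Phi$ over $[t_{i+1},t_i]$ does not exceed $\Phi+1$. Stop at $t_r=0$. Put
$$h_i:=\Phi(t_i),\qquad a_0:=0,\qquad a_i:=\frac{h_i-h_{i-1}}{t_{i-1}-t_i}.$$
3. For $0\le i\le r$, choose $\Gamma_i$ attaining $e(t_i)$. Keep its members of depth greater than $a_i/4$.
4. For $0\le i<r$, let $g_i$ be the part of $R_{\Gamma_i}$ with depth in $(a_i/4,a_{i+1}/4]$. If $g_i\ne0$, keep $\Pi_{b_i}(g_i)$, where $b_i:=\lfloor a_{i+1}/4\rfloor$.

**Algorithm $\mathcal A_1(J,K)$.** For each $b$ with $K_b>0$, choose $\Gamma_b$ minimizing $(SR_\Gamma)^{**}(4^{-b})$, and keep its members of depth at least $b$. Let $g_b$ be the part of $R_{\Gamma_1\cup\dots\cup\Gamma_b}$ of depth $b$, and keep $\Pi_b(g_b)$ as well.

In each case $\Lambda$ denotes the set of rectangles kept. It does not depend on the error norm.

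**Theorem 1.** *(a) The output of $\mathcal A_2(J,K)$ satisfies $\#\Lambda\le C_dN_J+8\|K\|_2$. For every $1<q<\infty$ with $f\in L_q$,*
$$\|f-P_\Lambda f\|_q\le C(q,\Psi)\,\sigma_{J,K}(f)_q .$$

*(b) Let $Q\subset(1,\infty)$ have positive outer measure, and let $B$ be any positive function on $Q$. There is $c=c(Q,B,\Psi)>0$ with the following property. Whenever $K_1\le N_J$, there is a finite sum $f$ such that*
$$g\in\Sigma_m,\quad\|f-g\|_q\le B(q)\,\sigma_{J,K}(f)_q\ \text{ for all }q\in Q$$
*implies $m\ge c\|K\|_2$.*

**Theorem 2.** *(a) The output of $\mathcal A_1(J,K)$ satisfies $\#\Lambda\le C_dN_J+\|K\|_1$. For all $1<q_0<q_1<\infty$ and every $(q_0,q_1)$-space $X$ containing $f$,*
$$\|f-P_\Lambda f\|_X\le C(q_0,q_1,\Psi)\,\sigma_{J,K}(f)_X .$$

*(b) For each $B>0$ there is $c=c(B,\Psi)>0$ with the following property. Whenever $K_1\le N_J$, there is a finite sum $f$ such that*
$$g\in\Sigma_m,\quad\|f-g\|_X\le B\,\sigma_{J,K}(f)_X\ \text{ for all }(2,4)\text{-spaces }X$$
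*implies $m\ge c\|K\|_1$.*

In the corollary, to *match* an error means to attain it within a factor that depends only on $\Psi$ and on $q$, respectively on $(q_0,q_1)$.

**Corollary.** *(i) Let $L:(0,1]\to[0,1]$ be nondecreasing with $L(0+)=0$, and let $K_j=\lfloor N_JL(2^{-j})\rfloor$. For all $f$ and $J$, one can match $\sigma_{J,K}(f)$ with $O(N_J)$ terms*

- *in all $L_q$, $1<q<\infty$, at once if and only if $\sum_jL(2^{-j})^2<\infty$;*
- *in all $(q_0,q_1)$-spaces at once if and only if $\sum_jL(2^{-j})<\infty$.*

*(ii) Let $1\le m\le N=N_n$. For sums $f$ of level at most $n$, the worst case number of terms needed to match $\sigma_m(f)$ in these two families is of order $m\sqrt{\log(2N/m)}$ and $m\log(2N/m)$, respectively.*

Next we let the smoothness of the error norm be unknown too. For $\gamma\in\mathbb R^d$ and $1<q,\theta<\infty$, define
$$\|f\|_{B^\gamma_{q,\theta}}:=\Big(\sum_s2^{\theta\gamma\cdot s}\Big(\sum_{I\in\rho(s)}|f_I|^q|I|\Big)^{\theta/q}\Big)^{1/\theta},$$
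$$\|f\|_{F^\gamma_{q,\theta}}:=\Big\|\Big(\sum_I2^{\theta\gamma\cdot s(I)}|f_I|^\theta\chi_I\Big)^{1/\theta}\Big\|_q .$$
These are the wavelet forms of the Besov and Lizorkin–Triebel norms of mixed smoothness. The spaces $F^\gamma_{q,2}$ form the Sobolev scale.

Let $\gamma$ range over a subspace $H\subset\mathbb R^d$ of dimension $\kappa$ containing $\mathbf1=(1,\dots,1)$. The main cases are $H=\mathbb R\mathbf1$ and $H=\mathbb R^d$. We say that $f$ has *spare smoothness* in one of these norms $Y$ if its norm is finite with $\gamma+\eta\mathbf1$ in place of $\gamma$, for some $\eta>0$. For $0<\varepsilon\le1/4$ put
$$m_Y(\varepsilon):=\min\{k\ge1:\sigma_k(f)_Y\le\varepsilon\},\qquad\omega(\varepsilon):=\Big(\log\frac1\varepsilon\Big)^{\kappa/2}\Big(\log\log\frac1\varepsilon\Big)^{1/2}.$$

**Theorem 3.** *The expansion of every $f$ has an ordering, with partial sums $G_mf$, for which the following holds. Let $Y$ be $B^\gamma_{q,\theta}$ or $F^\gamma_{q,\theta}$, with $\gamma\in H$ and $1<q,\theta<\infty$. If $f$ has spare smoothness in $Y$, then for $0<\varepsilon\le1/4$,*
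$$\|f-G_mf\|_Y\le C_1\varepsilon\qquad\text{whenever }m\ge C_2\,\omega(\varepsilon)\,m_Y(\varepsilon).$$
*Here $C_1=C_1(d,q,\theta)$ and $C_2=C_2(f,H,Y)$.*

**Theorem 4.** *Let $d\ge2$ and $R>0$. There is a function $f$, with spare smoothness in all the above norms with $\gamma\in H$, $|\gamma|\le R$, that has the following property. Fix the type $B$ or $F$, the index $\theta$, and any sequence $g_m\in\Sigma_m$. For almost every $(\gamma,q)\in H\times(1,\infty)$ with $|\gamma|\le R$, and for every $C_1$, there are $c>0$ and arbitrarily small $\varepsilon$ such that*
$$\|f-g_m\|_Y>C_1\varepsilon\qquad\text{for some }m\ge c\,\omega(\varepsilon)\,m_Y(\varepsilon).$$

Thus, of the $\kappa+2$ unknown parameters, $\kappa$ cost $\sqrt{\log(1/\varepsilon)}$ each, one costs $\sqrt{\log\log(1/\varepsilon)}$, and one is free. The Sobolev norms alone already force the full cost.

**Remark 1.** The algorithm of [15] keeps $O(2^JL(2^{-j}))$ terms in each $\rho(s)$ of depth $j$. For $L(x)=(1-\ln x)^{-d-1}$, its output is admissible for $K_j=\lfloor C_dN_J/j\rfloor$. With these quotas, $\mathcal A_2$ uses $O(N_J)$ terms and is, up to a constant, at least as accurate on every function. It therefore inherits the Besov class estimates for that algorithm.

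**Remark 2.** No search over subsets is needed. One can minimize the norm of $S\sum_I(1-x_I)f^\circ_I\psi_I$ over $0\le x_I\le1$, with the quotas as linear constraints, and take $\{I:x_I\ge1/2\}$. This at most doubles the quotas and the error. For sums of level at most $n$, the function $\log[g]_t$ is $dn$-Lipschitz, so a grid of mesh $1/(dn)$ in $t$ suffices. The proofs apply to the resulting sets with different constants. For fixed $d$, each of $\mathcal A_1$ and $\mathcal A_2$ then needs $O(n)$ convex programs of size polynomial in $N_n$.

## 3. Proofs of Main Results

Let $\langle w\rangle_I$ be the mean of $w$ on $I$, and let $Mw:=\sup_I\langle|w|\rangle_I\chi_I$. The operator $M$ is bounded on $L_q$ for $1<q\le\infty$. It is also bounded on $L_q(\ell_\theta)$ for $1<q,\theta<\infty$, with locally bounded constants. This follows from the Hardy–Littlewood and Fefferman–Stein [8] inequalities, applied in each variable.

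**Lemma 1.** *In every $(q_0,q_1)$-space, $\|f\|_X\asymp\|Sf\|_X$, with constants depending only on $q_0,q_1,\Psi$.*

**Proof.** Put $v_I:=f_I\chi_I/Sf$, with $0/0=0$, so that $\sum v_I^2\le1$. Consider the linear maps
$$g\mapsto\sum_Ig_Iv_I,\qquad w\mapsto\sum_I\langle wv_I\rangle_I\psi_I .$$
By (1) and the vector-valued maximal inequality, they are bounded on $L_{q_0}$ and $L_{q_1}$, uniformly in $f$. Hence they are bounded on $X$. The first sends $f$ to $Sf$, and the second sends $Sf$ to $f$. ∎

The next lemma shows that removing a peak set is cheap and leaves a flat remainder.

**Lemma 2.** *Let $g$ have depth at most $b$. Put $\lambda:=(Sg)^*(4^{-b})$ and $g':=g-P_{\Pi_b(g)}g$. Then $\#\Pi_b(g)\le2\cdot4^{-b}N_{J+b}$, and*
$$\|Sg'\|_q\le C_q\|\min(Sg,\lambda)\|_q\qquad(2\le q<\infty),\tag{2}$$
$$[g']_t\le C_t\,4^{b(t'-t)}[g]_{t'}\qquad(0<t\le t'\le1).\tag{3}$$

**Proof.** We have $|\Omega|\le4^{-b}$. In each partition, at most a fraction $2|\Omega|$ of the rectangles is more than half covered by $\Omega$. This gives the count.

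If $I$ occurs in $g'$ and $w\ge0$, then $\int_Iw\le2\int_{I\setminus\Omega}Mw$. Hence
$$\int(Sg')^2w\le2\int_{\Omega^c}(Sg)^2Mw .$$
Duality in $L_{q/2}$ gives (2).

For $t\le1/2$, inequality (3) follows from (2) and the bounds
$$\|\min(Sg,\lambda)\|_{1/t}\le\lambda^{1-t/t'}[g]_{t'}^{t/t'},\qquad\lambda\le4^{bt'}[g]_{t'} .$$
For $t>1/2$, use log-convexity between $1/2$ and $t'$, together with $[g']_{t'}\le[g]_{t'}$. ∎

Peak sets with distinct indices $b$ therefore have total size at most
$$2\sum_{b\ge1}4^{-b}N_{J+b}\ll N_J\sum_{b\ge1}2^{-b}(b+1)^{d-1}\ll N_J.\tag{4}$$

No admissible set contains a rectangle of depth $j$ with $K_j=0$, and $S$ is monotone in the moduli of the coefficients. By (1) and Lemma 1, both upper bounds thus reduce to proving
$$\|SR_\Lambda\|_X\ll\min_\Gamma\|SR_\Gamma\|_X .$$

**Proof of Theorem 1(a).** The numbers $a_i$ increase, and the $h_i$ are strictly increasing integers.

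*Number of terms.* Let $0\le i\le r-3$. By the choice of $t_{i+1}$, the chord over $[t_{i+2},t_i]$ exceeds $\Phi+1$ somewhere. By convexity, the slopes of $\Phi$ on this interval lie in $[-a_{i+3},-a_i]$. Therefore
$$(a_{i+3}-a_i)(t_i-t_{i+2})\ge1 .$$
Put $k(a):=K_{\lfloor a/4\rfloor+1}$. This function is nonincreasing, and $\int_0^\infty k^2=4\|K\|_2^2$. By the Cauchy–Schwarz inequality, the number of terms kept in Step 3 is at most
$$\begin{aligned}\sum_{i=0}^rk(a_i)&\le3K_1+\sum_{i=0}^{r-3}k(a_{i+3})\sqrt{(a_{i+3}-a_i)(t_i-t_{i+2})}\\&\le3K_1+\Big(3\int_0^\infty k^2\Big)^{1/2}\sqrt2\le8\|K\|_2 .\end{aligned}$$
The indices $b_i$ used in Step 4 are distinct, so (4) completes the count.

*Error.* Let $U$ be the convex polygonal function through the points $(t_i,h_i)$, extended by $h_0$ on $[t_0,1]$. Then $U\le\Phi+1\le e+2$. It suffices to show that $[R_\Lambda]_t\le C_t2^{U(t)}$ for $0<t<1$.

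For $t\ge t_0$ this holds because $\Gamma_0\subset\Lambda$. Now let $t_{l+1}\le t\le t_l$. The part of $R_\Lambda$ of depth greater than $a_{l+1}/4$ is a subsum of both $R_{\Gamma_l}$ and $R_{\Gamma_{l+1}}$. By log-convexity, its $[\cdot]_t$-norm is at most $2^{U(t)}$.

The rest of $R_\Lambda$ consists of subsums of the remainders $g_0',\dots,g_l'$ of Lemma 2. For $i\le l$, convexity gives $U(t)\ge h_i+a_{i+1}(t_i-t)$. Since $[g_i]_{t_i}\le2^{h_i}$ and $2b_i\le a_{i+1}/2$, inequality (3) yields
$$[g_i']_t\le C_t\,2^{h_i+a_{i+1}(t_i-t)/2}\le C_t\,2^{(h_i+U(t))/2}.$$
The numbers $h_0,\dots,h_l$ are distinct integers not exceeding $U(t)$. So these bounds sum to at most $4C_t2^{U(t)}$. ∎

**Proof of Theorem 2(a).** The count follows from admissibility and (4).

Fix an admissible $\Gamma$, and put $F:=SR_\Gamma$, $\alpha_i:=F^{**}(4^{-i})$ and $q:=2q_1$. For $i\le b$, the sum $g_b$ is a subsum of $R_{\Gamma_i}$, so $(Sg_b)^*(4^{-i})\le\alpha_i$. By (2),
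$$\|Sg_b'\|_q\ll\sum_{i=1}^b4^{-i/q}\alpha_i .$$

Fix $l\ge1$. The part of $R_\Lambda$ of depth at least $l$ is zero or a subsum of $R_{\Gamma_l}$. Its part of depth $b<l$ is zero or a subsum of $g_b'$. The functional $G\mapsto G^{**}(4^{-l})$ is subadditive and is bounded by $4^{l/q}\|G\|_q$. Hence
$$(SR_\Lambda)^{**}(4^{-l})\ll\sum_{i=1}^l(l-i+1)4^{(l-i)/q}\alpha_i .$$
Apply this with $4^{-l}\le x<4^{1-l}$, and set $F^{**}=0$ on $(1,\infty)$. We obtain
$$(SR_\Lambda)^*(x)\ll\sum_{v\ge0}(v+1)4^{v/q}F^{**}(4^{v-1}x),\qquad0<x<1 .$$

Transfer $X$ to $(0,1)$ by a measure isomorphism. By interpolation, the dilation by $4^{v-1}$ has norm at most $4^{1-v/q_1}$ on $X$, and Hardy's inequality gives $\|F^{**}\|_X\ll\|F\|_X$. Since $q=2q_1$, the resulting series converges, and $\|SR_\Lambda\|_X\ll\|F\|_X$. ∎

**Proof of Theorems 1(b) and 2(b).** We may assume $K_1\ge1$. For each $j$ with $K_j\ge1$, put
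$$\Delta_j:=[2^{-j},2^{1-j})\times[0,1)^{d-1}.$$
Let $E_j$ consist of one copy of each dyadic subrectangle of $\Delta_j$ of level $j+v$. Here $v\in[0,J]$ is the largest integer for which
$$\#E_j=2^v\binom{v+d-1}{d-1}\le K_j .$$
The set $E_j$ is admissible. Consecutive values of the displayed count differ by a factor of at most $2d$, and $K_j\le N_J$. Hence $\#E_j\gg K_j$.

Let $\varphi_j$ be the sum over $E_j$, with equal coefficients, for which $S\varphi_j=\chi_{\Delta_j}$. If at most half of its terms are deleted, the new square function $G$ satisfies $\int G\ge\int G^2\ge|\Delta_j|/2$. Averaging over $\Delta_j$ gives $\|G\|_X\ge\frac12\|\chi_{\Delta_j}\|_X$ in each of our spaces.

We shall take $f=\sum_iw_i\varphi_{j_i}$ and spaces $X_i$ in which the hypothesis on $g$ implies
$$\|S(f-g)\|_{X_i}\le B_0\|S(f-w_i\varphi_{j_i})\|_{X_i}.\tag{5}$$
Choose $\lambda>0$ with $2\sum_{v\ge1}2^{-\lambda v}<1/(2B_0)$. We shall also arrange that
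$$w_l\|\chi_{\Delta_{j_l}}\|_{X_i}\le2^{-\lambda|l-i|}w_i\|\chi_{\Delta_{j_i}}\|_{X_i}\qquad\text{for all }i,l.\tag{6}$$
Then the right side of (5) is less than $\frac12w_i\|\chi_{\Delta_{j_i}}\|_{X_i}$. So $g$ uses more than half of every $E_{j_i}$, and
$$m\gg\sum_iK_{j_i}.\tag{7}$$

*The spaces $L_q$.* By (1) and countable subadditivity, there are a constant $B_0$ and a set $T\subset\{1/q:q\in Q\}$ of outer measure $\mu>0$ such that (5) holds whenever $X_i=L_{1/t}$ with $t\in T$. Both are independent of $J$ and $K$.

Choose $A\ge1$ with $\lambda/A^2<\mu$. Put $j_1:=1$ and, as long as $K_{j_i}>0$,
$$j_{i+1}:=j_i+\lceil A\|K\|_2/K_{j_i}\rceil .$$
Then
$$\|K\|_2^2\le\sum_iK_{j_i}^2(j_{i+1}-j_i)\le2A\|K\|_2\sum_iK_{j_i}.$$
Retain $j_1,\dots,j_r$, where $r$ is the first index with $\sum_{i\le r}K_{j_i}\ge\|K\|_2/(2A)$. By minimality,
$$\sum_{i<r}\frac{2\lambda}{j_{i+1}-j_i}\le\frac{2\lambda}{A\|K\|_2}\sum_{i<r}K_{j_i}<\mu .$$

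The outer measure of $T\cap[t,1]$ is a 1-Lipschitz function of $t$ whose values on $T$ are dense in $[0,\mu]$. We can therefore choose $t_1>\dots>t_r$ in $T$ with
$$(t_i-t_{i+1})(j_{i+1}-j_i)\ge2\lambda .$$
Take $X_i=L_{1/t_i}$. Choose $w_i>0$ so that the lines $y_i(t):=\log w_i-j_it$ and $y_{i+1}(t)$ meet at $(t_i+t_{i+1})/2$. At $t=t_i$, each step of the index away from $i$ lowers $y_l$ by at least $\lambda$. This is (6), and (7) gives $m\gg\|K\|_2$.

*The $(2,4)$-spaces.* By Lemma 1, one constant $B_0$ serves all these spaces. Take an integer $A\ge8\lambda$, and put $j_i:=1+(i-1)A$ as long as $K_{j_i}>0$. Let $w_i:=2^{3j_i/8}$ and
$$\|F\|_{X_i}:=\inf\{\|F_0\|_2+2^{-j_i/4}\|F_1\|_4:F=F_0+F_1\}.$$
This defines a $(2,4)$-space with $\|\chi_\Delta\|_{X_i}=\min(|\Delta|^{1/2},2^{-j_i/4}|\Delta|^{1/4})$. Thus
$$w_l\|\chi_{\Delta_{j_l}}\|_{X_i}=2^{-j_i/8}2^{-|j_l-j_i|/8},$$
which gives (6). Since $\sum_iK_{j_i}\ge\|K\|_1/A$, the result follows from (7). ∎

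**Proof of the Corollary.** For $p=1,2$ we have $\|K\|_p/N_J\le(\sum_jL(2^{-j})^p)^{1/p}$, with convergence to the right side as $J\to\infty$. This gives (i).

For (ii), take the least $J$ with $N_J\ge m$. Put $K_j=m$ for $j\le n-J$ and $K_j=0$ otherwise. Then $N_J\asymp m$ and $1+n-J\asymp\log(2N/m)$. Every set of $m$ rectangles of level at most $n$ is admissible, which gives the upper bounds.

The functions in the preceding proof have level at most $n$ and are compared only with $m$-term sums. This gives the lower bounds when $n>J$. When $n=J$, take any $f$ with exactly $m$ terms. ∎

For Theorem 3 we need a geometric lemma. It is a form of the polytope approximation of Dudley [6] and of Bronshtein and Ivanov [3].

**Lemma 3.** *Let $Z$ be a nonempty compact set of pairs $(x,h)\in\mathbb R^p\times\mathbb R$, with $x$ in a cube of side one. Let $n_1,\dots,n_p\ge1$. There is $Z'\subset Z$ with $\#Z'\le C_p\sqrt{n_1\cdots n_p}$ such that*
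$$\min_{Z'}(h-v\cdot x)\le\min_Z(h-v\cdot x)+1\qquad\text{whenever }|v_i|\le n_i\text{ for all }i .$$

**Proof.** Translate the cube to the origin. Multiply $x_i$ by $\sqrt{n_i}$ and divide $v_i$ by $\sqrt{n_i}$. Now $x$ and $v$ lie in $V:=\prod[-\sqrt{n_i},\sqrt{n_i}]$.

Take a 1-net of $2V$ with $O(\sqrt{n_1\cdots n_p})$ points. For each net point $\zeta$, minimize $h+|x-\zeta|^2/2$ over the convex hull of $Z$. By Carathéodory's theorem, the minimizer is a convex combination of at most $p+2$ points of $Z$. Put these points in $Z'$.

Given $v$ and $(x_0,h_0)\in Z$, choose a net point $\zeta=y+v$ with $|y-x_0|\le1$. Up to an additive constant, the function minimized is $h-v\cdot x+|x-y|^2/2$. Its minimizer therefore satisfies $h-v\cdot x\le h_0-v\cdot x_0+1/2$. By linearity, so does one of the $p+2$ points. ∎

Fix the type $B$ or $F$. We use the parameters
$$z=(\beta,t,u):=(\gamma-\mathbf1/q,\ 1/q,\ 1/\theta)\in H\times(0,1)^2,$$
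and identify $H$ isometrically with $\mathbb R^\kappa$. With $\xi_I:=2^{\beta\cdot s(I)}|f_I|$, the norm is $\|f\|_z=|\xi|_{t,u}$, where $|\xi|_{t,u}$ denotes, according to the type,
$$\Big\|\big(\|(\xi_I)_{I\in\rho(s)}\|_{\ell_{1/t}}\big)_s\Big\|_{\ell_{1/u}}\qquad\text{or}\qquad\Big\|\,\big\|(\xi_I|I|^{-t}\chi_I)_I\big\|_{\ell_{1/u}}\Big\|_{L_{1/t}} .$$
These expressions make sense for all $t,u>0$. By Hölder's inequality, $\log\|f\|_z$ is convex in $z$, and
$$|\xi y|_{t+t',u+u'}\le|\xi|_{t,u}|y|_{t',u'},\qquad|\xi|_{t,t}=\|\xi\|_{\ell_{1/t}}.\tag{8}$$
For $0<t,u<1$ we also have, with a locally bounded constant,
$$|\xi|_{t,u}\ll\sup\Big\{\sum\xi_Iy_I:\ y\ge0,\ |y|_{1-t,1-u}\le1\Big\}.\tag{9}$$
For type $B$ this is the usual duality. For type $F$, take a nonnegative norming element $(w_I)\in L_{q'}(\ell_{\theta'})$ and put $y_I:=|I|^{-t}\int_Iw_I$. Then $y_I|I|^{t-1}\chi_I\le Mw_I$, and the maximal inequality applies.

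The next lemma explains why one parameter is free.

**Lemma 4.** *Let $f$ be a finite sum and $k\ge1$. Let $z=(\beta,t,u)$ and $z'=(\beta,t-\tau,u-\tau)$ lie in $H\times(0,1)^2$, with $\tau\ge0$. If $\|f-P_\Lambda f\|_{z'}\le2\sigma_{3k}(f)_{z'}$, then $\|f-P_\Lambda f\|_z\le C\sigma_k(f)_z$. Here $C$ depends only on the constant in (9) at $z'$.*

**Proof.** We may assume $\tau>0$. Let $\Gamma$, with $\#\Gamma\le k$, attain $\sigma:=\sigma_k(f)_z$. Let $\xi$ be the sequence of $f-P_\Gamma f$. All sequences below are restricted to its finite support.

If $y\ge0$ and $|y|_{1-t+\tau,1-u+\tau}\le1$, then (8) gives $\|\xi y\|_{\ell_{1/(1+\tau)}}\le\sigma$. By Stechkin's inequality, deleting the $k$ largest entries of $\xi y$ leaves a sum of at most $k^{-\tau}\sigma$. The minimax theorem now gives numbers $0\le x_I\le1$ with $\sum x_I\le k$ such that
$$\sum(1-x_I)\xi_Iy_I\le k^{-\tau}\sigma$$
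for all these $y$ at once. Delete the at most $2k$ entries with $x_I\ge1/2$. By (9), $\sigma_{3k}(f)_{z'}\ll k^{-\tau}\sigma$.

Finally, (8) applied with the indicator of $\Gamma$ gives
$$\|P_{\Gamma\setminus\Lambda}f\|_z\le k^\tau\|f-P_\Lambda f\|_{z'}\ll\sigma .$$
Since $\|f-P_\Lambda f\|_z\le\sigma+\|P_{\Gamma\setminus\Lambda}f\|_z$, the lemma follows. ∎

**Proof of Theorem 3.** Call a closed cube $T$ with rational vertices *good* if its concentric triple $3T$ has side at most one, lies in $H\times(0,1)^2$, and satisfies $\sup_{3T}\|f\|_z<\infty$.

On a single level $n$, moving $z$ by $\delta$ changes the norm by a factor of at most $2^{C\delta(n+1)}$. Spare smoothness makes the norms of the levels decay geometrically. Hence each $z$ at which $f$ has spare smoothness lies in arbitrarily small good cubes.

Fix a good cube $T$, and let $\|f\|_z\le R$ on $3T$, with $R\ge1$. Put $w(n):=n^{\kappa/2}\sqrt{\log n}$.

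*Step 1: one set for given $k\ge1$ and $n\ge2$.* We construct $\Lambda=\Lambda(k,n)$ with
$$\#\Lambda\le C(f,T)\,k\,w(n),\qquad\|f-P_\Lambda f\|_z\le C\sigma_k(f)_z+2^{-n}\quad(z\in T).\tag{10}$$

Let $\tilde f$ be the part of $f$ of level at most $An$. Since $\mathbf1\in H$, a fixed small shift of $\beta$ in the direction $\mathbf1$ maps $T$ into $3T$. So for $A=A(f,T)$ large, $\|f-\tilde f\|_z\le2^{-n}$ on $T$. If $\tilde f$ has at most $3k$ terms, keep them all.

Otherwise let $t_0$ be the least value of $t$ on $T$. Use $x=(\beta,u)$ as coordinates on the slice $t=t_0$ of $3T$. For any nonzero $g$ of level at most $An$, the convex function $\log\|g\|_x$ is $An$-Lipschitz in each coordinate of $\beta$. It is $O(\log n)$-Lipschitz in $u$, because each $\ell_{1/u}$-norm involves at most $2^d(An+1)^d$ nonzero entries.

Apply Lemma 3, with these Lipschitz constants, to the pairs
$$(x,\ \log\|\tilde f-P_\Gamma\tilde f\|_x),\qquad\#\Gamma\le3k .$$
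It selects $O(w(n))$ pairs. Let $\Lambda$ be the union of the corresponding sets $\Gamma$.

If $\tilde f\ne P_\Lambda\tilde f$, put $e(x):=\log\|\tilde f-P_\Lambda\tilde f\|_x$, and let $v$ be a subgradient of $e$ at $x$. Since $e(x')\le h'$ for each selected pair $(x',h')$,
$$e(x)-v\cdot x\le\min_{Z'}(h'-v\cdot x')\le\log\sigma_{3k}(\tilde f)_x-v\cdot x+1 .$$
Thus $\|\tilde f-P_\Lambda\tilde f\|_x\le2\sigma_{3k}(\tilde f)_x$ on the slice.

For $z\in T$, the point $z'$ with $\tau=t-t_0$ lies in this slice. Lemma 4 and the inequality $\sigma_k(\tilde f)_z\le\sigma_k(f)_z$ give (10).

*Step 2: one list for all accuracies.* Put $\mu(n):=\min_{z\in T}m_z(2^{-n})$ for $n\ge1$. For $z,z^*\in T$, the point $2z-z^*$ lies in $3T$. Log-convexity therefore gives $\sigma_k(f)_z^2\le R\,\sigma_k(f)_{z^*}$. Hence, for an integer $a$ with $2^a\ge2+\log R$,
$$\mu(n)\le m_z(2^{-n})\le\mu(2^an)\qquad(z\in T).\tag{11}$$

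Consider the sets $\Lambda(k,2^j)$, where $j\ge1$ and $k$ is a power of two with
$$\mu(2^{j-1})\le k<2\mu(2^{j+a}).$$
List their members in order of increasing weight $k\,w(2^j)$.

The weights not exceeding $W$ sum to $O(W)$. Indeed, let $j^*$ be the largest $j$ among them, so that $\mu(2^{j^*-1})w(2^{j^*})\le W$. Each $j$ contributes at most $2W$. Each $j<j^*-a$ contributes at most
$$4\mu(2^{j^*-1})w(2^j)\le4W2^{-(j^*-j)/2}.$$

Given $z\in T$ and $\varepsilon$, choose $j$ with $2^{j-1}\le\log(1/\varepsilon)<2^j$. Choose a power of two $k\in[m_z(\varepsilon),2m_z(\varepsilon))$. By (11), the set $\Lambda(k,2^j)$ is listed. It is complete after $O(\omega(\varepsilon)m_z(\varepsilon))$ entries, and by (10) its error is at most $(C+1)\varepsilon$.

*Step 3: one ordering.* There are countably many lists, one for each type and each good cube. Add an enumeration of $D$ as a further list. Put the $i$-th entry of the $v$-th list in position $2^{v-1}(2i-1)$, and delete repetitions. Each list is delayed by at most a constant factor, and additional terms never increase the error. Using a sufficiently small good cube around $z$ makes $C$ depend only on $d,q,\theta$. ∎

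**Proof of Theorem 4.** Put $R':=R+1+\sqrt d$ and $A:=2R'+4$. We build $f$ in stages, indexed by all sufficiently large integers $\nu$. At stage $\nu$ let
$$n:=2^{4\nu^2},\qquad k:=2^n .$$

*The groups.* Let $i\in\mathbb Z^\kappa\subset H$ with $|i|\le2R'\sqrt n$, and let $0\le j\le2\nu$ be an integer. Put $\mu:=2^{j\nu}\le\sqrt n$. Let $s^i\in\mathbb Z^d$ be a nearest point to $An\mathbf1+\sqrt n\,i$. Its coordinates are at least $3n$.

Choose pairwise disjoint dyadic rectangles $\Delta_{ij}$ with
$$s(\Delta_{ij})=s^i-(n-j\nu-\mu)\mathbf e_1-\mu\mathbf e_2 .$$
This is possible because their first sides have length at most $2^{-2n}$ and there are fewer than $2^n$ of them.

Let $E_{ij}$ consist of all $I\subset\Delta_{ij}$ with $s(I)=s^i+l(\mathbf e_1-\mathbf e_2)$, $0\le l<\mu$. It is a union of $\mu$ partitions of $\Delta_{ij}$, each with $k/\mu$ members. Groups from different stages lie on different levels. For both types,
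$$|1_{E_{ij}}|_{t,u}=k^t\mu^{u-t}.$$
If $E\subset E_{ij}$ and $\#E\ge k/2$, then (8) gives $k/2\le|1_E|_{t,u}|1_{E_{ij}}|_{1-t,1-u}$, that is,
$$|1_E|_{t,u}\ge\tfrac12k^t\mu^{u-t}.\tag{12}$$

*The coefficients.* For $I\in E_{ij}$ put
$$\log f_I:=-A'n-\frac i{\sqrt n}\cdot(s(I)-An\mathbf1)+\frac{|i|^2}2+j\nu-\frac{j^2}2 .$$
All other coefficients are zero.

Let $|\beta|\le R'$, and put $x:=\sqrt n\,\beta$ and $y:=(1+u-t)\nu\in(0,2\nu)$. Since $(s(I)-An\mathbf1)/\sqrt n=i+O(1)$, we get
$$\log(\xi_Ik^t\mu^{u-t})=\mathcal E_n-\frac{|x-i|^2}2-\frac{(y-j)^2}2+O(|x-i|),\tag{13}$$
where
$$\mathcal E_n:=-A'n+An\,\beta\cdot\mathbf1+n|\beta|^2/2+nt+y^2/2 .$$
Choose $A'$ so large that $-2A'n\le\mathcal E_n\le-n$ for all these parameters.

By (13) and the triangle inequality, stage $\nu$ has norm $O(2^{\mathcal E_n})$. So the series converges in all our norms with $|\gamma|\le R+1$. In particular it converges in every $L_q$, and $f$ has the stated spare smoothness.

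*The cost when the norm is known.* Fix $c_1>0$ and put $\varepsilon_\nu:=c_12^{\mathcal E_n}$. For large $\nu$, the earlier stages have at most $k$ terms in total, and the later stages have norm $o(\varepsilon_\nu)$. By (13), the groups with $|x-i|+|y-j|>C(c_1)$ have total norm at most $\varepsilon_\nu/2$. Therefore
$$m_z(\varepsilon_\nu)\ll k,\qquad\omega(\varepsilon_\nu)\asymp n^{\kappa/2}\nu .\tag{14}$$

*The cost when it is not known.* Fix $u$. Assign to $(\beta,t)$ the group with $i=\lfloor x\rfloor$, taken coordinatewise, and $j=\lfloor y\rfloor$. If $g$ uses at most half of this group, then (12) and (13) give
$$\|f-g\|_z\ge c_02^{\mathcal E_n}.\tag{15}$$

Let $\eta>0$ and $m_\nu:=\lfloor\eta kn^{\kappa/2}\nu\rfloor$. The sum $g_{m_\nu}$ uses more than half of at most $2\eta n^{\kappa/2}\nu$ groups of stage $\nu$. Each group is assigned to a set of parameters of measure at most $n^{-\kappa/2}\nu^{-1}$. Thus (15) holds for $g=g_{m_\nu}$ outside a set of measure at most $2\eta$.

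By Fatou's lemma, the parameters for which (15) fails for all large $\nu$ also form a set of measure at most $2\eta$. Let $\eta$ run through $1,\frac12,\frac13,\dots$. It follows that for almost every $(\beta,t)$ there is an $\eta>0$ such that (15) holds for infinitely many $\nu$.

Take $c_1<c_0/C_1$. For these $\nu$ we have $\|f-g_{m_\nu}\|_z>C_1\varepsilon_\nu$, while (14) gives $m_\nu\gg\omega(\varepsilon_\nu)m_z(\varepsilon_\nu)$. The change of variables from $(\beta,t)$ to $(\gamma,q)$ preserves null sets, which completes the proof. ∎

## 4. Acknowledgements

The problem and the use of level quotas come from [2] and [15]. Combining selections made for several norms is the approach of [9]. Sorting rectangles by their overlap with a level set of the square function is the device of the atomic decomposition in [4]. The Jackson-type inequality inside Lemma 4 is of the kind studied for non-compact embeddings in [10]. Rounding a convex relaxation at $1/2$ is standard. The almost everywhere form of Theorem 4 is modelled on Rissanen's lower bound for universal coding [11].
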